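# Global Error Bounds without an Error Floor for Block-Randomized Stochastic CP Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming bounded iterates, Yu and Li estimated the error of block-randomized stochastic gradient descent with importance sampling for the CP decomposition. Their bound has a geometric term and two terms that do not decay. We remove both of the latter, for tensors without zero entries and fixed step sizes below an explicit threshold. For every target rank and every starting point in the bounded region, the squared errors up to the exit time have a bounded expected sum. Hence a run that stays in the region drives the error to zero, whatever the spurious local minima. If the exact decompositions are regular, the last iterate converges geometrically, up to the noise in the data. A version with resets satisfies a global bound with no boundedness assumption.

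## 1 Introduction

A *CP decomposition* with $R$ terms represents a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$, $N\ge2$, as
$$[\![\theta]\!]=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)},$$
where $\theta=(A^{(1)},\dots,A^{(N)})$ collects the *factor matrices* $A^{(n)}=[a_1^{(n)},\dots,a_R^{(n)}]$. It is usually computed by minimizing
$$f(\theta)=\tfrac12\|[\![\theta]\!]-\mathcal X\|_F^2=\tfrac12\|A^{(n)}Z^{(n)\top}-X_{(n)}\|_F^2 .$$
Here $X_{(n)}$ is the mode-$n$ unfolding and $Z^{(n)}$ is the Khatri–Rao product of the other factors [1].

Alternating least squares (CP-ALS) reads the whole tensor in every update. Battaglino et al. [2] sampled fibers uniformly, and Larsen and Kolda [3] and Malik [4] sampled them by leverage scores. Fu et al. [5] took one stochastic gradient step in a random mode and proved stationarity results for bounded iterates and decreasing steps. Yu and Li [6] added importance sampling and called the method BrawsCPD. For bounded iterates and a fixed step $\alpha<1/(2\mu)$, their main theorem states
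$$\mathbb E\|[\![\theta_T]\!]-\mathcal X_{true}\|_F^2\le\frac L4\Big[(1-2\alpha\mu)^T\Delta_0^2+\frac{\alpha M}{2\mu}\Big]+\frac12\|\mathcal X_*-\mathcal X_{true}\|_F^2. \tag{1}$$
Here $\mathcal X_*$ is the output of CP-ALS, $\Delta_0$ is the initial distance to its factors, $M$ bounds the second moment of the stochastic gradient, and $\mu,L$ are blockwise convexity and smoothness constants. Blockwise convexity alone does not give a global bound, and (1) can fail as stated (Example 1).

The other error bounds known to us are local or need further structure. Stochastic gradient descent converges near minimizers under Polyak–Łojasiewicz or related conditions [7–10]. Wojtowytsch [8] also proved global convergence when the noise scales with the loss and is spread over the whole parameter space. This is closest in spirit to our work, but a BrawsCPD step has only finitely many outcomes. Global results for related CP iterations use nearly orthogonal factors [11] or many more terms than the rank $r$ [12, 13], for example $O(r^2)$ terms for ALS [13].

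In this work we analyze the unmodified method on tensors without zero entries. Let $\tau$ be the exit time from the bounded region. For steps below an explicit threshold, every $R$, and every start in the region, we prove
$$\mathbb E\sum_{t<\tau}\|[\![\theta_t]\!]-\mathcal X\|_F^2\le C .$$
No identifiability or conditioning is assumed. When the decompositions are regular, we obtain a geometric bound for the last iterate in which both non-decaying terms of (1) are absent. Our constants come from compactness, so these are not polynomial-time guarantees.

The proof follows the *imbalance* $q(\theta)=\|A^{(1)}\|_F^2-\|A^{(2)}\|_F^2$. Gradient flow conserves such quantities [14], and ordinary stochastic gradient descent changes them at second order in the step [15]. With block updates, $q$ fluctuates at first order. We show that these fluctuations force an exit unless the squared errors are summable. We also use the known view of importance-sampled steps as relaxed Kaczmarz projections [16].

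Section 2 fixes notation and Section 3 describes the methods. The error analysis is in Section 4. Section 5 shows by examples why the hypotheses are needed, and Section 6 concludes.

## 2 Preliminaries

A *fiber* $j$ of mode $n$ is a column index of $X_{(n)}$, and we regard the mode as part of $j$. Let $x_j$ be that column and let $z_j^\top$ be the matching row of $Z^{(n)}$. Put
$$m_j=A^{(n)}z_j,\qquad r_j=m_j-x_j,\qquad e(\theta)=\|[\![\theta]\!]-\mathcal X\|_F .$$
Summing over the fibers of any one mode $n$ gives $e^2=\sum_j\|r_j\|^2$ and $\nabla_{A^{(n)}}f=\sum_jr_jz_j^\top$. We write $e_t=e(\theta_t)$ and $q_t=q(\theta_t)$.

**Definition 1.** For fixed $B,\mu>0$, let
$$\mathcal K=\{\theta:\ \max_n\|A^{(n)}\|_F\le B,\ \ \max_n\|Z^{(n)}\|_F^2\ge\mu\},\qquad \tau=\inf\{t:\theta_t\notin\mathcal K\}.$$

The set $\mathcal K$ is compact. The argument for (1) uses bounded factors and $\lambda_{\min}(Z^{(n)\top}Z^{(n)})\ge\mu$ at every iteration. These hypotheses imply $\tau=\infty$ for a suitable $B$.

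**Definition 2.** Let $\mathcal S=\{\theta:[\![\theta]\!]=\mathcal X_{true}\}$, and let $J(\theta)$ be the Jacobian of $\theta\mapsto[\![\theta]\!]$. A decomposition $\theta_*\in\mathcal S$ is *regular* if $\mathcal S$ is a smooth manifold near $\theta_*$ with tangent space $\ker J(\theta_*)$ at $\theta_*$.

For instance, $\theta_*$ is regular if $N\ge3$ and all its factors have full column rank. In bases extending their columns, one reads off that $\ker J$ consists of the rescalings within each term.

Put $d(\theta)=\operatorname{dist}(\theta,\mathcal S)$. Near a regular point, the nearest-point map $\pi$ onto $\mathcal S$ is smooth and $J$ is injective on the normal spaces. Hence, for some positive constants,
$$c\,d(\theta)\le\|[\![\theta]\!]-\mathcal X_{true}\|_F\le C\,d(\theta). \tag{2}$$

## 3 Sampling Strategies and Methods

### 3.1 Sampling strategies

A fiber $j=(i_k)_{k\ne n}$ is drawn by choosing its indices independently. The table lists the two rules of [6] and the uniform rule of [5]. Here $\ell_i$ denotes the $i$-th leverage score, and a zero factor is sampled uniformly.

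| Rule | Probability that $i_k=i$ | $\Gamma$ |
|---|---|---|
| Euclidean | $\Vert A^{(k)}(i,:)\Vert^2/\Vert A^{(k)}\Vert_F^2$ | $B^{2(N-1)}$ |
| Leverage | $\ell_i(A^{(k)})/\operatorname{rank}A^{(k)}$ | $(RB^2)^{N-1}$ |
| Uniform | $1/I_k$ | $B^{2(N-1)}\max_n\prod_{k\ne n}I_k$ |

Let $p_j$ be the resulting probability of $j$. It does not depend on $A^{(n)}$.

**Lemma 1.** *If all factors have Frobenius norm at most $B$, then $\|z_j\|^2\le\Gamma p_j$.*

*Proof.* The vector $z_j$ is the entrywise product of the rows $A^{(k)}(i_k,:)$, so $\|z_j\|^2\le\prod_{k\neq n}\|A^{(k)}(i_k,:)\|^2$. This settles the Euclidean and uniform rules. For the leverage rule, use $\|A(i,:)\|^2\le\|A\|_2^2\,\ell_i(A)$. ∎

### 3.2 Methods

**Algorithm 1 (BrawsCPD [6]).** Fix a step $\alpha>0$ and a batch size $b\ge1$. In each iteration:

1. Draw a mode $n$ uniformly.
2. Draw fibers $j_1,\dots,j_b$ of mode $n$ independently from $p$.
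3. Subtract $\alpha G$ from $A^{(n)}$, where $G=\frac1b\sum_{l=1}^b r_{j_l}z_{j_l}^\top/p_{j_l}$.

We normalize $G$ to be unbiased, as in the analysis of [6]. Padding it with zeros in the other modes, we write $\theta^+=\theta-\alpha G$.

**Algorithm 2 (BrawsCPD with resets).** Run Algorithm 1. Whenever an update falls outside $\mathcal K$, replace it by an independent uniform draw from $\mathcal K$.

## 4 Theoretical Properties

Throughout, $0<\alpha<1/\Gamma$, and the method is Algorithm 1 unless stated otherwise. The tensor $\mathcal X$ ranges over a compact set $\mathcal C$ of tensors whose entries have modulus at least $x_{\min}>0$.

A *state* is a pair $(\mathcal X,\theta)$ with $\mathcal X\in\mathcal C$. We write only $\theta$, but neighborhoods and compactness refer to pairs. Positive constants $c,C$ may change from line to line. They may depend on $\mathcal C$ and the parameters of the method, but not on the state.

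### 4.1 Moments of the stochastic gradient

**Lemma 2.** *If all factors have norm at most $B$, then*
$$\mathbb EG=\tfrac1N\nabla f,\qquad \mathbb E\|G\|_F^2\le\Gamma e^2,\qquad |\mathbb E\,q(\theta^+)-q(\theta)|\le\alpha^2\Gamma e^2 .$$

*Proof.* By Lemma 1, $p_j=0$ implies $z_j=0$, which gives the first identity. Given the mode, convexity bounds the second moment by $\sum_{p_j>0}\|r_j\|^2\|z_j\|^2/p_j\le\Gamma e^2$. Finally,
$$\langle A^{(n)},\nabla_{A^{(n)}}f\rangle=\langle[\![\theta]\!],[\![\theta]\!]-\mathcal X\rangle$$
for every $n$. Thus the terms of $\mathbb E\,q(\theta^+)$ that are linear in $\alpha$ cancel. ∎

### 4.2 Increasing the imbalance

A *$j$-step* is an iteration that draws the mode $n$ of $j$ and the batch $(j,\dots,j)$. For $z_j\ne0$, let $\theta^j(s)$ be obtained from $\theta$ by replacing $A^{(n)}$ with
$$A(s)=A^{(n)}-(1-s)\,r_jz_j^\top/\|z_j\|^2 .$$
Then $A(s)z_j=x_j+sr_j$, and $A(s)$ agrees with $A^{(n)}$ on $z_j^\perp$. Therefore
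$$\|A(s)\|_F^2-\|A^{(n)}\|_F^2=\frac{\|x_j+sr_j\|^2-\|m_j\|^2}{\|z_j\|^2}. \tag{3}$$

A $j$-step changes neither $z_j$ nor $p_j$. So $k$ consecutive $j$-steps have probability $(p_j^b/N)^k$ and end at $\theta^j((1-\omega)^k)$, where $\omega=\alpha\|z_j\|^2/p_j$. For $\theta\in\mathcal K$,
$$\alpha\|z_j\|^2\le\omega\le\alpha\Gamma<1. \tag{4}$$

We use a standard notion of accessibility for Markov chains (compare [17]). Let $U$ be an open set of states. A state *leads to* $U$ if there are $k$, $c>0$ and a neighborhood of it from each point of which, with probability at least $c$, the chain lies in $U$ or outside $\mathcal K$ at some time $t\le k$.

The states leading to $U$ form an open set containing $U$ and the complement of $\mathcal K$. On each compact subset of this set, $k$ and $c$ can be chosen uniformly.

**Lemma 3.** *Let $\theta\in\mathcal K$, $z_j\ne0$ and $0<s_0<1$. If $\theta^j(s)$ leads to $U$ for all $s\in[(1-\alpha\Gamma)s_0,s_0]$, then $\theta$ leads to $U$.*

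*Proof.* This segment has a compact neighborhood of states leading to $U$. That neighborhood contains the corresponding segment of every $\theta'\in\mathcal K$ close to $\theta$.

From $\theta'$, take $j$-steps until $(1-\omega)^k\le s_0$ for the first time. By (4), this value lies in the stated interval and $k$ is bounded uniformly in $\theta'$. By Lemma 1, the probability of these steps is bounded below. ∎

Put $\eta=x_{\min}/(2B)$ and define the open set
$$\mathcal G=\{\theta:\|z_j\|>\eta\text{ for all fibers of all modes}\}.$$

**Lemma 4.** *For every $\varepsilon>0$ there are $k_1,c_1,\delta>0$ such that each of the following has probability at least $c_1$.*

*(a) From any $\theta_0\in\mathcal K$, within $k_1$ iterations the chain leaves $\mathcal K$ or reaches $\mathcal G$.*

*(b) From any $\theta_0\in\mathcal K\cap\mathcal G$ with $e_0\ge\varepsilon$, within $k_1$ iterations it leaves $\mathcal K$ or reaches $\mathcal G\cap\{q>q_0+\delta\}$.*

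*Proof.* We begin with an observation. Suppose $\theta\in\mathcal K\setminus\mathcal G$ and all $z_j$ are nonzero. Some fiber has $\|z_j\|\le\eta$, and for small $s$ we get $\|A(s)\|_F\ge\|x_j+sr_j\|/\eta>B$. By Lemma 3, such a state leads to every open set.

(a) By compactness it suffices to show that each $\theta\in\mathcal K$ leads to $\mathcal G$. We use induction on the number of zero entries of $[\![\theta]\!]$. If there are none, all $z_j$ are nonzero, so either $\theta\in\mathcal G$ or the observation applies.

Otherwise, some fiber with $z_j\ne0$ contains a zero entry of $[\![\theta]\!]$. If $[\![\theta]\!]=0$, this holds because some $Z^{(n)}$ is nonzero. If $[\![\theta]\!]\ne0$, pass from a nonzero entry to a zero entry by changing one index at a time. Some fiber along the way contains entries of both kinds.

The entries of $[\![\theta^j(s)]\!]$ are affine in $s$. Those that are nonzero at $s=1$ are therefore nonzero for all small $s>0$. The fiber $x_j+sr_j$ also has no zero entry for small $s$. Thus $\theta^j(s)$ lies outside $\mathcal K$ or is covered by the induction hypothesis, and Lemma 3 applies.

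(b) Let $\theta\in\mathcal K$ have all $z_j\ne0$ and $e(\theta)>0$. We claim that some fiber satisfies
$$q(\theta^j(s))>q(\theta)\quad\text{for all small }s>0. \tag{5}$$
By (3), this holds for a mode-1 fiber with $\|x_j\|>\|m_j\|$, and for a mode-2 fiber with $\|x_j\|<\|m_j\|$. If neither exists, summing squares over each of the two modes gives
$$\|\mathcal X\|_F\le\|[\![\theta]\!]\|_F\le\|\mathcal X\|_F .$$
Hence $\|x_j\|=\|m_j\|$ for every mode-2 fiber. Choose one with $r_j\ne0$. Then
$$\|x_j+sr_j\|^2=\|(1-s)x_j+sm_j\|^2=\|m_j\|^2-s(1-s)\|r_j\|^2,$$
and (5) again follows from (3).

All rows of all Khatri–Rao products at $\theta^j(s)$ are affine in $s$ and nonzero at $s=1$. Choose $s_0<1$ so that they are nonzero, and the inequality in (5) holds, on $(0,s_0]$. On the compact interval of Lemma 3, the gain in $q$ exceeds some $\delta_\theta>0$. The observation and Lemma 3 show that $\theta$ leads to $\mathcal G\cap\{q>q(\theta)+\delta_\theta\}$.

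Shrink the associated neighborhood of $\theta$ so that $|q-q(\theta)|<\delta_\theta/2$ on it. Finitely many such neighborhoods cover the compact set $\mathcal K\cap\overline{\mathcal G}\cap\{e\ge\varepsilon\}$, which proves (b). ∎

### 4.3 Fluctuations at small residuals

The constants in Lemma 4 depend on $\varepsilon$. For small residuals we need an estimate that is uniform in scale.

**Lemma 5.** *Let $k_0=R+1$. There are $\varepsilon_0,\kappa,C_0>0$, with $C_0\varepsilon_0\le1$, such that for every $\theta_0\in\mathcal K$ with $e_0\le\varepsilon_0$,*
$$e_t+\|\theta_t-\theta_0\|\le C_0e_0\quad(t\le k_0),\qquad \mathbb E\exp\big(\kappa(q_{k_0}-q_0)\big)\ge1+e_0^2 .$$

*Proof.* Suppose the factor norms are at most $B+1$ and $e\le x_{\min}/2$. Then $\|z_j\|\ge\|m_j\|/(B+1)\ge c$ for all $j$. Lemma 1, with $B+1$ in place of $B$, gives $p_j\ge c$. So every $j$-step has probability at least $c$, and any iteration changes $\theta$ and $[\![\theta]\!]$ by at most $Ce$. For small $\varepsilon_0$, the first assertion follows by induction on $t$.

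We next prove
$$\mathbb E\sum_{t<k_0}(q_{t+1}-q_t)^2\ge c\,e_0^2. \tag{6}$$
Let $H=Z^{(1)}Z^{(1)\top}$, and let $y^\top$ be the $i$-th row of $X_{(1)}$.

At a state with $e=0$, the vector $y$ lies in the range of $H$. The orthogonal projector onto this range is a polynomial in $H$ of degree at most $R$ with no constant term. For each $j$ we have $y_j\ne0$, and hence $(H^ly)_j\ne0$ for some $1\le l\le R$. Expanding the product gives mode-1 fibers $j=j_1,\dots,j_l$ for which the numbers
$$H_{j_1j_2},\ \dots,\ H_{j_{l-1}j_l},\ (Hy)_{j_l} \tag{7}$$
are all nonzero. The states in $\mathcal K$ with $e=0$ form a compact set. So if $\varepsilon_0$ is small, then at $\theta_0$ every pair $(i,j)$ has such a sequence, with all numbers in (7) of modulus at least $c$.

Choose an entry $(i,j)$ of the mode-1 unfolding of the residual with modulus at least $ce_0$. Let $u^\top$ denote the $i$-th row of this unfolding as the iterations proceed. A $j_a$-step leaves $H$ unchanged and acts by
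$$u\ \mapsto\ u-(\alpha/p_{j_a})\,u_{j_a}H(:,j_a).$$

Suppose $|u_{j_a}|\ge ce_0$ and $a<l$. This step would change $u_{j_{a+1}}$ by at least $c'e_0$, so $|u_{j_{a+1}}|\ge c'e_0/2$ either before or after it. We prescribe the step only if this inequality does not yet hold. For $a=l$, we argue in the same way with $\langle y,u\rangle$ in place of $u_{j_{a+1}}$. After at most $R$ prescribed steps, $|\langle y,u\rangle|\ge ce_0$.

The slice with first index $i$ is a disjoint union of mode-2 fibers. So one of them, say $j'$, now has $|\langle x_{j'},r_{j'}\rangle|\ge ce_0$. A $j'$-step changes $q$ by
$$2(\alpha/p_{j'})\langle x_{j'},r_{j'}\rangle+O(e_0^2).$$
We have prescribed at most $k_0$ steps, whose joint probability is at least $c$. This proves (6).

Put $D=q_{k_0}-q_0$. Each increment of $q$ is $O(e_0)$, and by Lemma 2 its conditional mean is $O(e_0^2)$. The cross terms in $\mathbb ED^2$ are therefore $O(e_0^3)$. For small $\varepsilon_0$,
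$$|D|\le Ce_0,\qquad |\mathbb ED|\le Ce_0^2,\qquad \mathbb ED^2\ge ce_0^2 .$$
Choose $\kappa$ with $c\kappa^2/4-C\kappa\ge1$, and then decrease $\varepsilon_0$ so that $\kappa|D|\le1$. The inequality $\exp(v)\ge1+v+v^2/4$ for $|v|\le1$ gives the second assertion. ∎

Let $w_+$ be the maximum of $\exp(\kappa q)$ within distance $1$ of $\mathcal K$, and let $w_->0$ be its minimum on $\mathcal K$. Define $W=\min\{\exp(\kappa q),w_+\}$. By Lemma 5,
$$\mathbb EW(\theta_{k_0})\ge W(\theta_0)+w_-e_0^2\qquad(\theta_0\in\mathcal K,\ e_0\le\varepsilon_0). \tag{8}$$

### 4.4 Error analysis

We need two more preparations. The first limits the number of iterates with a large residual.

**Lemma 6.** *For each $\varepsilon>0$, the count $V_\varepsilon=\#\{t<\tau:e_t>\varepsilon\}$ has expectation bounded uniformly in $\theta_0\in\mathcal K$.*

*Proof.* We may assume $\varepsilon<x_{\min}/2$. Then each state in $\mathcal K$ with $e\le\varepsilon$ lies in $\mathcal G$, because $B\|z_j\|\ge\|m_j\|>x_{\min}/2$. Choose $\varepsilon'\le\varepsilon_0$ with $C_0\varepsilon'\le\varepsilon$, and take $k_1,c_1,\delta$ from Lemma 4 for $\varepsilon'$. Within $\mathcal K$, raising $q$ by $\delta$ raises $W$ by at least $\delta'=w_-\kappa\delta$.

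From a state $\theta\in\mathcal K\cap\mathcal G$, define a *round* with two stages.

*First stage.* Run blocks of $k_0$ iterations for as long as, at the start of the block, $\tau$ has not occurred and $e\le\varepsilon'$. This stage may be empty or infinite. By Lemma 5, its blocks contribute nothing to $V_\varepsilon$.

By (8), the values of $W$ at the block boundaries form a bounded submartingale. Its final or limiting value $W'$ satisfies $\mathbb EW'\ge W(\theta)$ and $W'\le w_+$. Hence
$$\Pr\big(W'\ge W(\theta)-\delta'/2\big)\ge c_2:=\delta'/(2w_++\delta').$$

*Second stage.* This takes place only if the first stage ends at a finite time before $\tau$. The state then lies in $\mathcal K\cap\mathcal G$ and has $e>\varepsilon'$. By Lemma 4(b), with probability at least $c_1$, within $k_1$ iterations the chain leaves $\mathcal K$ or reaches $\mathcal K\cap\mathcal G$ with $W$ larger by $\delta'$.

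Thus, with probability at least $c_1c_2$, a round contributes at most $k_1$ to $V_\varepsilon$ and has one of two outcomes:

- no later time contributes to $V_\varepsilon$;
- the round ends in $\mathcal K\cap\mathcal G$, and $W$ has increased by at least $\delta'/2$.

The second outcome cannot occur $n=\lceil2w_+/\delta'\rceil$ times in succession. Using Lemma 4(a) to reach $\mathcal G$ first, we obtain, from every start in $\mathcal K$,
$$\Pr(V_\varepsilon\le n')\ge c_3,\qquad n'=(n+1)k_1,\quad c_3=c_1(c_1c_2)^n .$$
The strong Markov property at the $(ln'+1)$-th counted time gives
$$\Pr(V_\varepsilon>(l+1)n')\le(1-c_3)\Pr(V_\varepsilon>ln').$$
Therefore $\mathbb EV_\varepsilon\le n'/c_3$. ∎

The second preparation is a local contraction of a familiar type (compare [7, 9]). Let $\mathcal X_{true}$ have no zero entry, and let $\sigma_0$ be half the smallest modulus of its entries. In statements involving $\mathcal X_{true}$, the method is run on a tensor $\mathcal X$ with
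$$\sigma:=\|\mathcal X-\mathcal X_{true}\|_F\le\sigma_0,$$
and $\mathcal C$ is this ball of tensors. In particular, the constants do not depend on $\sigma$.

**Lemma 7.** *Let $\alpha<2/(N\Gamma)$. For all $\theta\in\mathcal K$ near a regular decomposition of $\mathcal X_{true}$,*
$$\mathbb E\,d(\theta^+)^2\le(1-c)\,d(\theta)^2+C\sigma^2. \tag{9}$$

*Proof.* Put $v=[\![\theta]\!]-\mathcal X_{true}$ and $h=\theta-\pi(\theta)$. Then $J(\theta)h=v+O(d^2)$, and the residual differs from $v$ by a tensor of norm $\sigma$. By Lemma 2,
$$\mathbb E\,d(\theta^+)^2\le\mathbb E\|h-\alpha G\|^2\le d^2-\alpha\big(\tfrac2N-\alpha\Gamma\big)\|v\|_F^2+C(d^3+\sigma d+\sigma^2).$$
Now use (2), take $d$ small, and apply Young's inequality to $\sigma d$. ∎

**Theorem 8 (Main Theorem).** *Run BrawsCPD with any of the three sampling rules, any target rank $R$ and any batch size.*

*(i) Let $\mathcal X$ have no zero entry and let $0<\alpha<1/\Gamma$. There is a constant $C$ such that, for every $\theta_0\in\mathcal K$,*
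$$\mathbb E\sum_{t<\tau}\|[\![\theta_t]\!]-\mathcal X\|_F^2\le C. \tag{10}$$
*In particular, $[\![\theta_t]\!]\to\mathcal X$ almost surely on $\{\tau=\infty\}$. One constant serves all $\mathcal X$ in any compact set of tensors without zero entries.*

*(ii) Let $\mathcal X_{true}$ have no zero entry, let all its decompositions in $\mathcal K$ be regular, and let $0<\alpha<2/(N\Gamma)$. There are $C$ and $\rho<1$ such that, for all $\sigma\le\sigma_0$, $\theta_0\in\mathcal K$ and $T\ge0$,*
$$\mathbb E\big[\|[\![\theta_T]\!]-\mathcal X_{true}\|_F^2\,\mathbf 1_{\{\tau>T\}}\big]\le C\rho^T\|[\![\theta_0]\!]-\mathcal X_{true}\|_F^2+C\sigma^2. \tag{11}$$

*Proof.* (i) Divide time into blocks $[lk_0,(l+1)k_0)$ and consider those with $lk_0<\tau$. Call such a block *small* if $e_{lk_0}\le\varepsilon_0$. At most $V_{\varepsilon_0}$ of them are not small. For every $n$, telescoping gives
$$\sum_{l<n}\mathbf 1_{\{lk_0<\tau\}}\big(W(\theta_{(l+1)k_0})-W(\theta_{lk_0})\big)\le w_+ .$$
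By (8), the term of a small block has conditional mean at least $w_-e_{lk_0}^2$. Any other term is at least $-w_+$. Taking expectations and letting $n\to\infty$,
$$w_-\,\mathbb E\sum_{l\text{ small}}e_{lk_0}^2\le w_+(1+\mathbb EV_{\varepsilon_0}).$$
By Lemma 5, a small block contributes at most $k_0C_0^2e_{lk_0}^2$ to the sum in (10). Any other block contributes at most $k_0\max_{\mathcal K}e^2$. Lemma 6 now gives (10).

(ii) Since $N\ge2$, part (i) applies. Put $g(\theta)=\|[\![\theta]\!]-\mathcal X_{true}\|_F^2$. For a function $\varphi$ on $\mathcal K$, write
$$P^t\varphi(\theta_0)=\mathbb E[\varphi(\theta_t)\mathbf 1_{\{\tau>t\}}].$$
From $g\le2e^2+2\sigma^2$ and (10), for every $m\ge0$,
$$\sum_{t=0}^mP^tg\le C+2(m+1)\sigma^2. \tag{12}$$
We strengthen this to
$$\sum_{t=0}^mP^tg\le C_1\big(g+(m+1)\sigma^2\big), \tag{13}$$
with $C_1$ independent of $m$.

By compactness, there is $\varepsilon>0$ such that (2) and (9) hold with uniform constants on $\mathcal K\cap\{g\le\varepsilon\}$, which may be empty. If $g(\theta_0)>\varepsilon$, then (12) implies (13).

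Otherwise, let $\zeta$ be the first time with $g(\theta_t)>\varepsilon$, and put $\nu=\min\{m+1,\zeta,\tau\}$. Summing (9) gives
$$\mathbb E\,d(\theta_\nu)^2+c\,\mathbb E\sum_{t<\nu}d(\theta_t)^2\le C\big(g(\theta_0)+(m+1)\sigma^2\big).$$
By (2), this bounds the contribution to (13) of the times before $\nu$. Since $d$ is bounded away from zero on $\mathcal K\cap\{g\ge\varepsilon\}$, it also gives
$$\Pr(\zeta\le m,\ \zeta<\tau)\le C\big(g(\theta_0)+(m+1)\sigma^2\big).$$
Later times contribute only on this event. By (12) applied at time $\zeta$, they contribute at most $C$ times its probability plus $2(m+1)\sigma^2$. This proves (13).

We pass from summability to geometric decay as in Datko's theorem [18]. For $0\le t\le m$, inequality (13) gives
$$P^mg=P^tP^{m-t}g\le C_1P^tg+C_1(m+1)\sigma^2.$$
Averaging over $t$ and using (13) again,
$$P^mg\le\frac{C_1^2}{m+1}\,g+\big(C_1^2+C_1(m+1)\big)\sigma^2 .$$
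Fix an integer $m\ge2C_1^2$. Iteration gives $P^{lm}g\le2^{-l}g+C\sigma^2$ for all $l$. Intermediate times are covered by (13), so (11) holds with $\rho=2^{-1/m}$. ∎

**Remark 1.** In the setting of (1), the method is run on $\mathcal X_{true}$ itself and $\tau=\infty$. Then (11) reads
$$\mathbb E\|[\![\theta_T]\!]-\mathcal X_{true}\|_F^2\le C\rho^T\|[\![\theta_0]\!]-\mathcal X_{true}\|_F^2 .$$
Neither the term $\alpha M/(2\mu)$ nor the CP-ALS error remains, although the step is fixed. Our step condition is generally stricter than $\alpha<1/(2\mu)$. For the two importance sampling rules it involves only $N$, $R$ and $B$.

**Remark 2.** Theorem 8 also shows how strong the boundedness hypothesis is. If $e_*=\min_{\theta\in\mathcal K}e(\theta)>0$, then (10) gives $\mathbb E\tau\le C/e_*^2$. So on data that cannot be fitted exactly, the iterates leave $\mathcal K$ almost surely. This is why (11) asks for boundedness only up to time $T$.

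### 4.5 Removing the boundedness assumption

We first show that the event $\{\tau>T\}$ has substantial probability for $T$ up to order $\sigma^{-2}$, from an open set of starts. Control of the motion along $\mathcal S$ follows the approach of [7].

**Lemma 9.** *Let $\alpha<2/(N\Gamma)$, and let $\theta_*$ be a regular decomposition of $\mathcal X_{true}$ in the interior of $\mathcal K$. For $\theta_0$ near $\theta_*$ and all $T$,*
$$\Pr(\tau\le T)\le C\big(\|\theta_0-\theta_*\|^2+T\sigma^2\big).$$

*Proof.* Take a small open ball $O\subset\mathcal K$ around $\theta_*$. Compose $\|\pi(\theta)-\theta_*\|^2+d(\theta)^2$ with a smooth cutoff. This gives a smooth function $\psi$ with values in $[0,1]$, with $\psi(\theta_*)=0$, and with $\psi=1$ outside a compact subset of $O$.

On $\mathcal S$, the gradient of $\psi$ is tangent to $\mathcal S$, so $J\nabla\psi=0$ there. Hence $\|J\nabla\psi\|\le Cd$ on $O$. The Hessian of $\psi$ is bounded, so Lemma 2 gives
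$$\mathbb E\psi(\theta^+)-\psi(\theta)\le C(de+e^2)\le C(d^2+\sigma^2)\qquad(\theta\in O).$$
By (9), for large $C'$ the function $\psi+C'd^2$ increases in conditional mean by at most $C\sigma^2$ per iteration in $O$. It is nonnegative, is at least $1$ outside $O$, and starts at $O(\|\theta_0-\theta_*\|^2)$. Stopping at the exit from $O$ proves the claim. ∎

**Theorem 10.** *Let $\mathcal X_{true}$ have no zero entry and at least one regular decomposition in the interior of $\mathcal K$, and let $0<\alpha<2/(N\Gamma)$. For all $\sigma\le\sigma_0$, $\theta_0\in\mathcal K$ and $T\ge1$, Algorithm 2 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|[\![\theta_t]\!]-\mathcal X_{true}\|_F^2\le\frac CT+C\sigma^2 .$$
*If $\sigma=0$, then almost surely there are finitely many resets and $[\![\theta_t]\!]\to\mathcal X_{true}$.*

*Proof.* The resets divide time into runs. Let $n_T$ be the number of runs starting before $T$. Whether a run is counted is known at its start, so (10) gives $\mathbb E\sum_{t<T}e_t^2\le C\,\mathbb En_T$.

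Call a run *long* if it has at least $m=\lceil c/\sigma^2\rceil$ iterates, with $m=\infty$ when $\sigma=0$. A reset lands in any fixed neighborhood of the regular decomposition with positive probability. By Lemma 9, for small $c$, each run after the first is long with conditional probability at least some $c_4>0$.

At most $1+T/m$ long runs start before $T$. Hence $c_4(\mathbb En_T-1)\le1+T/m$, and so $\mathbb En_T\le C(1+T\sigma^2)$. The bound follows from $\|[\![\theta_t]\!]-\mathcal X_{true}\|_F^2\le2e_t^2+2\sigma^2$. For $\sigma=0$, let $T\to\infty$. ∎

## 5 Examples

**Example 1 (zero entries).** Let $u_1,u_2$ be the standard basis of $\mathbb R^2$. Take $R=1$ and
$$\mathcal X=2\,u_1\circ u_1\circ u_1+u_2\circ u_2\circ u_2,$$
and start with all factors equal to $u_2$. Every fiber with $z_j\ne0$ has $r_j=0$. So the iterates are constant, with squared error $4$, and (10) fails.

Here $M=0$ and $\mu=1$. A CP-ALS output has squared error at most $\|\mathcal X\|_F^2=5$, so the right side of (1) has limit at most $5/2$. Thus (1) fails too.

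**Example 2 (the step threshold).** Let $\mathcal X\in\{\pm1\}^{2\times\cdots\times2}$ have rank greater than one. Use Euclidean sampling with $R=b=1$, $B=\sqrt2$, $\mu=1$ and $\alpha=1/\Gamma=2^{1-N}$. Start from sign vectors.

Then $\omega=1$, and each update replaces a factor by the sign vector $x_j/z_j$. Hence $\tau=\infty$ while $e_t\ge2$ for all $t$. The threshold $1/\Gamma$ in Theorem 8(i) is therefore sharp for this rule.

**Example 3 (regularity).** Let $\mathcal X=\mathcal X_{true}=\mathbf 1\circ\mathbf 1\circ\mathbf 1\in\mathbb R^{2\times2\times2}$, with $R=2$, $B=2$ and $\mu=1$. Take a unit vector $u\perp\mathbf 1$ and start from $A^{(n)}=[\mathbf 1,\ su]$ with small $s>0$. Then $e_0=s^3$.

For fixed $T$, the first paragraph of the proof of Lemma 5 gives $\|\theta_t-\theta_0\|=O(s^3)$ for $t\le T$, so $\tau>T$. The residual at time $T$ has inner product $s^3+O(s^5)$ with $u\circ u\circ u$. Letting $s\to0$ in (11) would force $C\rho^T\ge1$ for every $T$. So regularity cannot be dropped from (11), although (10) still holds.

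## 6 Concluding Remarks

For tensors without zero entries and fixed steps below $1/\Gamma$, BrawsCPD almost surely either drives the error to zero or leaves the bounded region. Under regularity and a step below $2/(N\Gamma)$, the error before exit decays geometrically to the order of the noise. Resets give an unconditional bound on the average error.

The constants may be very large, and their dependence on the dimensions and the step size is not determined here. The proof also relies on leaving the factors unnormalized between resets. It does not cover rebalancing after each iteration or the adaptive step sizes of [6].
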